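# Limits of monotone sieve estimation in functional single-index models

Claude

*Autonomous unpublished manuscript*

**Abstract** The sign of a functional single index can be fixed by requiring the first slope function to be nondecreasing. We determine the cost of imposing this requirement during fitting when it is true. We consider two fully observed Gaussian predictors whose covariance is equivalent to a Sobolev norm of order $-a$, with $a>3/2$, and slopes with $\alpha\ge2$ derivatives. The estimators are unpenalized, use one sieve for both slopes, and select the fit from the responses and the attainable index values alone. For every sieve and every such estimator, the constraint costs at least $(a-2)_+$ derivatives in the worst-case rate. Monotone splines attain this bound for Lipschitz links with nonzero mean derivative and normal errors. If $a>\alpha+2$, then for any nested sequence of sieves there is one fixed model in which no choice of the sieve dimension is consistent: the constraint on the first slope ruins the estimate of the second. In the same model, under the above conditions on link and errors, unconstrained splines converge at the usual rate $n^{-\alpha/(2\alpha+2a+1)}$.

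**Keywords** Single-index models · Functional data analysis · Monotone splines · Ill-posed problems · Lower bounds · Inconsistency

## 1 Introduction

Regression of a scalar response on random curves is most often studied through the functional linear model (FLM). Estimating its slope is an ill-posed problem. If the slope has Sobolev smoothness $\alpha$ and the covariance acts as a $2a$-fold integration, the optimal $L_2$ rate is $n^{-\alpha/(2\alpha+2a+1)}$; see Hall and Horowitz (2007) and Cardot and Johannes (2010). Chen et al. (2011) allowed an unknown link, and Ma (2016) treated several predictors. With two predictors, the resulting functional single-index model (FSiM) is

$$Y=g\left(\int_0^1\beta_1(t)X_1(t)\,dt+\int_0^1\beta_2(t)X_2(t)\,dt\right)+\varepsilon. \tag{1}$$

To identify (1), Ma (2016) gives $\beta=(\beta_1,\beta_2)$ unit norm and takes $\beta_1$ nondecreasing. Both slopes are expanded in the same $d$ B-splines, and least squares is carried out with the coefficients of $\beta_1$ in increasing order. The uniform rate $(d\log n/n)^{1/2}$ is stated there for a minimizer that is assumed to lie near the truth. This rate does not account for ill-posedness, so the relevant benchmark is the FLM rate. We ask whether the procedure can reach that benchmark with a better choice of knots, basis or criterion.

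A correct shape constraint is usually expected to help. Chetverikov and Wilhelm (2017) showed that monotonicity can greatly improve instrumental variable estimators. Ghosal et al. (2022) and Durbán et al. (2026) report gains in functional regression. In the other direction, Al-Ghattas (2026) gave examples in which tightening a correct convex constraint raises the risk of least squares. To our knowledge, a loss of consistency in an unconstrained slope has not been described.

In this paper we obtain three results. They concern fully observed Gaussian predictors and the unpenalized estimators with a common sieve defined in Sect. 2.

First, whatever the sieve, the constraint lowers the effective smoothness from $\alpha$ to at most

$$\alpha_*=\alpha-(a-2)_+. \tag{2}$$

For the index this holds under every covariance in our class. For the slopes it holds in the worst case over the class.

Second, splines attain the bound for every sieve dimension $d\le n/3$, when the link is Lipschitz with nonzero mean derivative and the errors are normal. Thus the threshold $a=2$ and the exponent (2) are exact.

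Third, when $\alpha_*<0$ and the sieves are nested, we construct a fixed model in which even an oracle choice of $d$ is inconsistent. The two predictors are only weakly correlated, and $\beta_2$ is a constant.

The closest earlier results belong to approximation theory. DeVore (1977) showed that monotone splines approximate monotone functions at the full order in the uniform norm. A regression fit, however, measures error in a negative norm, in which monotonicity behaves like a shape constraint of higher order. Konovalov and Leviatan (2003) showed that, for $3\le s\le r$, the shape-preserving $d$-width of $s$-monotone functions with $r$ bounded derivatives has order $d^{-r+s-3}$. With $s=a+1$ and $r=\alpha+a$ this is the exponent $\alpha+2$ of Proposition 1, and our Lemma 1 is a local form of their obstruction. The saturation caused by signed B-spline coefficients goes back to de Boor and Daniel (1974).

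We also use two known statistical ideas. A linear fit recovers a Gaussian single index (Brillinger 1983; see Balasubramanian et al. 2022 for functional data), and Gaussian designs give rotation invariance (see El Karoui et al. 2013). Our main new step shows that the approximation error in $\beta_1$ passes to $\beta_2$ magnified by $d^a$, whatever the fitting criterion.

Section 2 states the conditions and defines the estimators. Section 3 gives the lower and upper bounds, and Sect. 4 gives the example. Section 5 discusses their scope. The proofs are in the Appendix.

## 2 Model and estimators

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L_2[0,1]$ or to $\mathbb H=L_2[0,1]^2$. Let $H^s$ be the Sobolev space of real order $s$ on $[0,1]$ with its usual norm, and put
$$\|u\|_{-s}=\sup\{\langle u,v\rangle:\|v\|_{H^s}\le1\}.$$
Then $\|u\|_{-s}\le\|u\|$ and $\|1\|_{-s}=1$. For pairs, $\|b\|_{-s}^2=\|b_1\|_{-s}^2+\|b_2\|_{-s}^2$. Write $\|f\|_{C^\alpha}=\max_{i\le\alpha}\|f^{(i)}\|_\infty$.

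We observe $n$ independent copies of $(Y,\mathbf X)$ from (1), with $\varepsilon$ independent of $\mathbf X=(X_1,X_2)$. Let $\Gamma$ be the covariance operator of $\mathbf X$, let $\langle b,b'\rangle_\Gamma=\langle\Gamma b,b'\rangle$, and let $U=\langle\beta,\mathbf X\rangle$. Fix a real $a>3/2$, an integer $\alpha\ge2$ and a constant $L$ that is sufficiently large in terms of $\alpha$. We use the following conditions.

(C1) $\mathbf X$ is centered Gaussian, and $L^{-1}\|b\|_{-a}\le\|b\|_\Gamma\le L\|b\|_{-a}$ for all $b\in\mathbb H$.

(C2) $\|\beta\|=1$, $\beta_1$ is nondecreasing, and $\beta_1(1)-\beta_1(0)\ge1/L$.

(C3) $\|\beta_k\|_{C^\alpha}\le L$ for $k=1,2$.

(C4) $g$ is differentiable, $|\dot g|\le L$, $|E\dot g(U)|\ge1/L$, and $\varepsilon\sim N(0,1)$.

Condition (C1) is the usual condition of polynomial ill-posedness, as in Cardot and Johannes (2010). It excludes collinearity of the predictors, and $a>3/2$ makes their paths Lipschitz. Conditions (C2) and (C3) are quantitative forms of the identification and smoothness conditions of Ma (2016). Condition (C4) is not needed for Theorem 3.

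We measure the slope error by $\|\widehat\beta-\beta\|$, and the index error by
$$D(\widehat\beta,\beta)=\left\|\frac{\widehat\beta}{\|\widehat\beta\|_\Gamma}-\frac{\beta}{\|\beta\|_\Gamma}\right\|_\Gamma .$$
Thus $1-D^2/2$ is the correlation between the fitted and true indices of a new subject.

A *sieve* is a subspace $S\subset L_2[0,1]$ that contains the constants and has dimension $d\le n/3$. Let $K\subset S$ be a closed convex cone of nondecreasing functions. The attainable index vectors form the cone
$$\mathcal U=\{(\langle b,\mathbf X_i\rangle)_{i\le n}:b\in K\times S\}\subset\mathbb R^n .$$
Almost surely each of them comes from exactly one $b$. Take any measurable rule that selects a nonzero element of $\mathcal U$ as a function of $\mathbf Y=(Y_1,\dots,Y_n)$ and $\mathcal U$. Let $\widehat b\in K\times S$ correspond to the selected vector, and put $\widehat\beta=\widehat b/\|\widehat b\|$. We denote the class of these estimators by $\mathcal E(K,S)$.

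This class contains the minimizers of any scale-free criterion computed from the responses and fitted index values, with ties broken in terms of those values. In particular, it contains the least-squares estimator of Ma (2016) for fully observed curves, with any number of link knots, provided these are placed relative to the fitted index (over its range or at its quantiles). It also contains profile kernel estimators with a relative bandwidth, and rank correlation estimators.

One member will give the upper bounds. Let $\widetilde b$ minimize

$$\sum_{i=1}^n\{Y_i-\bar Y-\langle b,\mathbf X_i-\bar{\mathbf X}\rangle\}^2 \tag{3}$$

over $(K\times S)\cup-(K\times S)$, preferring the first cone in a tie. The *linear fit* is $\widehat\beta=\pm\widetilde b/\|\widetilde b\|$, with the sign of the cone selected.

## 3 Estimation

Throughout, $c$ and $C$ are positive constants depending only on $a$, $\alpha$, $L$ and, for splines, their order. Let $S^{\rm spl}$ be the splines of order $q\ge\max(\alpha,3)$ with simple knots dividing $[0,1]$ into $J$ equal cells, so that $d=J+q-1$. Let $K^{\rm mon}$ be its nondecreasing members. Let $K^{\rm ord}\subset K^{\rm mon}$ be those with nondecreasing B-spline coefficients, as in Ma (2016).

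For a cone $K$, define
$$e(K)=\sup\Big\{\inf_{u\in K}\|f-u\|_{-a}:\ f\text{ nondecreasing},\ \|f\|_{C^\alpha}\le1\Big\}.$$
The following proposition describes the approximation error that the fit sees.

**Proposition 1** *(i) For every $d$-dimensional $S$ and every cone $K\subset S$ of nondecreasing functions, $e(K)\ge cd^{-\alpha-2}$.*

*(ii) We have $e(K^{\rm mon})\le Cd^{-a-\alpha_*}$ and $e(K^{\rm ord})\le Cd^{-a-\min(\alpha_*,7/2)}$.*

*(iii) If $\|f\|_{C^\alpha}\le1$, then $\inf_{u\in S^{\rm spl}}\|f-u\|_{-a}\le Cd^{-a-\alpha}$.*

We next state the lower bound, which allows any sieve.

**Theorem 1** *Let $S$ be a sieve of dimension $d\le n/3$, and let $\widehat\beta\in\mathcal E(K,S)$.*

*(i) For every law of $\mathbf X$ satisfying (C1), with the supremum over $(\beta,g)$ satisfying (C2)–(C4),*
$$\sup E\,D(\widehat\beta,\beta)\ge c\{d^{-a-\alpha_*}+(d/n)^{1/2}\}.$$

*(ii) With the supremum over all models satisfying (C1)–(C4),*
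$$\sup E\|\widehat\beta-\beta\|\ge c\min\{1,\ d^{-\alpha_*}+d^{a+1/2}n^{-1/2}\}.$$

**Theorem 2** *Let $S=S^{\rm spl}$ with $d\le n/3$.*

*(i) For $K=K^{\rm mon}$, the linear fit satisfies, under (C1)–(C4),*
$$E\,D(\widehat\beta,\beta)\le C\{d^{-a-\alpha_*}+(d/n)^{1/2}\},\qquad E\|\widehat\beta-\beta\|\le C\min\{1,\ d^{-\alpha_*}+d^{a+1/2}n^{-1/2}\}.$$

*(ii) For $K=K^{\rm ord}$, both Theorem 1 and part (i) hold with $\min(\alpha_*,7/2)$ in place of $\alpha_*$.*

*(iii) Let (3) be minimized over $S\times S$, and let the normalized minimizer be signed so that $\int(t-1/2)\widehat\beta_1(t)\,dt\ge0$. Then the bounds in (i) hold with $\alpha$ in place of $\alpha_*$.*

**Remark** Optimizing over $d$, $S$, $K$ and the estimator gives worst-case rates $n^{-\gamma}$ with the following exponents $\gamma$.

| | Slope | Index |
|---|---|---|
| Constrained, $a\le2$ | $\alpha/(2\alpha+2a+1)$ | $(\alpha+a)/(2\alpha+2a+1)$ |
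| Constrained, $2<a<\alpha+2$ | $(\alpha+2-a)/(2\alpha+5)$ | $(\alpha+2)/(2\alpha+5)$ |
| Constrained, $a\ge\alpha+2$ | $0$ | $(\alpha+2)/(2\alpha+5)$ |

The unconstrained fit achieves the first row for every $a$. For example, with $\alpha=2$ and $a=3$ the constraint changes the slope rate from $n^{-2/11}$ to $n^{-1/9}$. With $\alpha=2$ and $a=4$ it changes $n^{-2/13}$ to no uniform convergence at all.

## 4 An example

The least favorable model in Theorem 1 depends on $d$. For nested sieves, one model serves for all $d$ at the cost of a logarithm.

Let $S_1\subset S_2\subset\cdots$ be subspaces with $\dim S_d=d$, where $S_1$ consists of the constants. Polynomials, trigonometric polynomials, wavelet spaces containing the constants, and splines with dyadic knots can each be embedded in such a chain.

Let $[\cdot,\cdot]$ be the inner product of $\|\cdot\|_{-a}$. Let $W_1,W_2$ be independent centered Gaussian elements of $L_2[0,1]$ with $\operatorname{Var}\langle u,W_k\rangle=\|u\|_{-a}^2$. Our predictors have the form

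$$X_1(t)=W_1(t)+\sum_j l_j(t)\langle v_j,W_2\rangle,\qquad X_2(t)=W_2(t). \tag{4}$$

Here the functions $1,v_1,v_2,\dots$ are orthonormal for $[\cdot,\cdot]$, and $\sum_j\|l_j\|_{H^a}^2\le1/64$. Writing $Ru=\sum_j\langle l_j,u\rangle v_j$, we have

$$\|b\|_\Gamma^2=\|b_1\|_{-a}^2+\|b_2+Rb_1\|_{-a}^2,\qquad \|Ru\|_{-a}\le\|u\|_{-a}/8. \tag{5}$$

Hence (C1) holds, and every canonical correlation between $X_1$ and $X_2$ is at most $1/8$. We take the $v_j$ to be oscillating and the $l_j$ to be smooth.

**Theorem 3** *Let $a>2$ and let $(S_d)$ be as above. There are predictors (4) and a $\beta$ satisfying (C2) and (C3), with $\beta_2$ constant, for which the following holds for every link and every error law. For all $n$, all $16\le d\le n/3$, all cones $K_d\subset S_d$ as in Sect. 2 and all $\widehat\beta^{(d)}\in\mathcal E(K_d,S_d)$,*

$$\Pr\Big[\|\widehat\beta^{(d)}_2-\beta_2\|\le c\min\{1,\ d^{\,a-\alpha-2}(\log d)^{-C}\}\Big]\le2^{-d/4}. \tag{6}$$

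*If $a>\alpha+2$, then moreover*

$$\lim_{\eta\downarrow0}\ \sup_n\ \Pr\Big\{\min_{d\le n/3}\|\widehat\beta^{(d)}-\beta\|\le\eta\Big\}=0. \tag{7}$$

**Remark** By (7), selecting among these sieves by BIC, by cross-validation or by an oracle is inconsistent. For dyadic splines, therefore, the consistency assumed in Ma (2016) can fail for the global minimizer under every choice of the number of knots. Yet if (C4) holds, Theorem 2(iii) applies to the same model and the same splines, and gives the rate $n^{-\alpha/(2\alpha+2a+1)}$.

## 5 Discussion

We have found the exact worst-case cost of fitting an FSiM under a monotone identification constraint, within the classes $\mathcal E(K,S)$. A change of basis or of criterion cannot remove this cost. It can be avoided for the slopes by fitting first and imposing the constraint afterwards. Projecting $\widehat\beta_1$ from Theorem 2(iii) in $L_2$ onto all nondecreasing functions does not increase its error, and renormalizing at most doubles the total error.

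Our lower bounds do not cover roughness penalties, or a much larger sieve for $\beta_1$ than for $\beta_2$. We have not treated non-Gaussian or discretely observed curves. The upper bounds are proved for the linear fit, and we do not claim that least squares with a growing link sieve attains them. The exact slope rate with a single, monotone slope is also left open.

## Appendix

We use three standard facts. First, for $0\le s\le k$ (Lions and Magenes 1972),

$$\|v\|_{H^s}\le C\|v\|^{1-s/k}\|v\|_{H^k}^{s/k},\qquad \|u\|_{-s}\le C\|u\|^{1-s/k}\|u\|_{-k}^{s/k}. \tag{8}$$

Second, the singular values of the embedding $H^a\subset L_2$ are $O(j^{-a})$. Under (C1) the eigenvalues of $\Gamma$ are therefore $O(j^{-2a})$. If $w$ is orthogonal to the first $k$ eigenvectors, it follows that

$$|\langle b,w\rangle_\Gamma|\le\|b\|\,\|\Gamma w\|\le Ck^{-a}\|b\|\,\|w\|_\Gamma. \tag{9}$$

The same holds for $[\cdot,\cdot]$ and the covariance operator $\Gamma_0$ of $W_1$.

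Third, in any norm and for nonzero $x,y$,

$$\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|y\|. \tag{10}$$

Fix a nonzero smooth function $\varphi\ge0$ supported in $(-1/4,1/4)$. Fix also a smooth nondecreasing $f_0$ that vanishes on $[0,3/4]$ and has $f_0(1)=1/4$. Since all errors are bounded, we may assume in upper bounds that $J$ exceeds any given constant.

**Lemma 1** *Let $I\subset(0,1)$ be an interval and let $\dim S<N$. There are a smooth $l$ and a smooth nondecreasing $f$, with $l$ and $f'$ supported in $I$, such that $\int l=0$, $\|l\|_{H^a}=1$, $f(0)=0$, $\|f\|_{C^\alpha}\le1$, and*
$$\langle l,u\rangle\ge0\ \text{ for all nondecreasing }u\in S,\qquad \langle l,f\rangle\le-c|I|^{a+\alpha+4}N^{-\alpha-2}.$$

*Proof* Let $0\le\chi\le1$ be a fixed smooth cutoff, rescaled so that it is supported inside $I$ and equals 1 on the middle half. Divide that half into $N$ open intervals $I_i$ of length $h=|I|/(2N)$, with midpoints $s_i$. Put
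$$w_i(t)=\chi(t)\{(t-s_i)^2-h^2/8\}.$$

Suppose that for every $i$ some nondecreasing $u_i\in S$ has $\int w_i\,du_i<0$. By Chebyshev's inequality, the measure $\chi\,du_i$ then has more than half of its mass in $I_i$. The matrix $(\int_{I_k}du_i)_{i,k}$ is thus strictly diagonally dominant. So $u_1,\dots,u_N$ are linearly independent, which contradicts $\dim S<N$.

Hence, for some $i$, $\int w_i\,du\ge0$ for all nondecreasing $u\in S$. Take
$$l=-w_i'/\|w_i'\|_{H^a},\qquad f'(t)=ch^{\alpha-1}\varphi\{(t-s_i)/h\}.$$
On the support of $f'$ we have $w_i\le-h^2/16$, so $\int w_if'\le-ch^{\alpha+2}$. Since $\|w_i'\|_{H^a}\le C|I|^{-a-2}$, integration by parts gives the result. □

**Proof of Proposition 1** Part (i) is Lemma 1 with $I=(1/4,3/4)$ and $N=d+1$.

For (ii), put $\phi=f'\ge0$, $r=\alpha-1$, $m=q-1$ and $h=1/J$. Let $B_j$ be the B-splines of order $m$, with Greville points $x_j$. The derivatives of members of $K^{\rm ord}$ are the nonnegative combinations of the $B_j$. The derivatives of members of $K^{\rm mon}$ are the nonnegative functions in their span.

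Let $\sum c_jB_j$ be the standard local quasi-interpolant of $\phi$ (DeVore and Lorentz 1993, Chap. 5). It satisfies

$$\Big\|\phi-\sum c_jB_j\Big\|_\infty\le C_0h^r,\qquad |c_j-\phi(x_j)|\le Ch^i\max_{\operatorname{supp}B_j}|\phi^{(i)}|\quad(1\le i\le\min(r,2)). \tag{11}$$

Group the cells into blocks of between $M$ and $2M$ cells, where $M\ge4m$, and put $\Delta=Mh$. Until $M$ is fixed, the constants do not depend on it. For a block $I$ let $A_I=\max_I\phi$. Taylor's formula and the equivalence of norms on polynomials give, within distance $\Delta$ of $I$,

$$\phi+\Delta|\phi'|\le C(A_I+\Delta^r). \tag{12}$$

Call $I$ *high* if $A_I\ge\Delta^r$, and *low* otherwise. Let $\Omega$ be the union of the high blocks. A *junction* is a common endpoint of a high and a low block. By (12), each high block contains an interval $T_I$ of length at least $c\Delta$ on which $\phi\ge A_I/2$.

*Step 1: the high blocks.* Define $\psi_0=\sum\widetilde c_jB_j$ as follows. If $\operatorname{supp}B_j\not\subset\Omega$, set $\widetilde c_j=0$. Otherwise start from $c_j+C_0h^r$. For $K^{\rm ord}$, take its positive part. For $K^{\rm mon}$, take its positive part only if $\operatorname{supp}B_j$ comes within $mh$ of a junction.

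For $K^{\rm ord}$ all coefficients are nonnegative. For $K^{\rm mon}$ we have $\psi_0\ge0$, because within $mh$ of a junction all active coefficients are nonnegative, and elsewhere in $\Omega$ we have $\psi_0\ge\phi$ by (11).

Let $e_0=\phi1_\Omega-\psi_0$, which vanishes outside $\Omega$. For a high block $I$, put $\nu_I=0$ in the case of $K^{\rm mon}$. In the case of $K^{\rm ord}$, let $\nu_I$ be the largest negative part $(c_j)_-$ among the $B_j$ that meet $I$.

At points of $I$ farther than $2mh$ from the junctions, (11) and (12) give $|e_0|\le Ch^r+\nu_I\le CA_I/M$. At the remaining points, (12) for the adjacent low block gives $|e_0|\le C\Delta^r\le CA_I$. Therefore

$$\int_I|e_0|\le CA_I\Delta/M,\qquad \sup_I|e_0|\le C\Delta^r+\nu_I. \tag{13}$$

We now correct the first $k=\lceil a\rceil+1$ moments on $I$. For a polynomial $\pi$ of degree less than $k$, write $|\pi|_I=\max_I|\pi|$ and
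$$\sigma_\pi=\sum_{\operatorname{supp}B_j\subset T_I}\pi(x_j)B_j .$$
Then $\int_{T_I}|\sigma_\pi-\pi|\le Ch|\pi|_I$ and $\int_{T_I}\pi^2\ge c\Delta|\pi|_I^2$. For large $M$ it follows that $\int\sigma_\pi\pi\ge c\Delta|\pi|_I^2$. Hence there is a unique $\pi=\pi_I$ with $\int\sigma_\pi p=\int_Ie_0p$ for all polynomials $p$ of degree less than $k$. Taking $p=\pi_I$ gives

$$|\pi_I|_I\le C\Delta^{-1}\int_I|e_0|\le CA_I/M. \tag{14}$$

Every $B_j$ that meets $T_I$ has $c_j\ge A_I/2-CA_I/M$. We can therefore fix $M$ so large that these B-splines have nonnegative coefficients in $\psi_1=\psi_0+\sum_I\sigma_{\pi_I}$. Then $\psi_1$ is the derivative of a member of the relevant cone.

The error $e_1=\phi1_\Omega-\psi_1$ has $k$ vanishing moments on every block, so $\|e_1\|_{-k}\le Ch^k\|e_1\|$. By (8), (13) and (14),

$$\|e_1\|_{-a-1}\le Ch^{a+1}\Big(h^{2r}+h\sum_I\nu_I^2\Big)^{1/2}. \tag{15}$$

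It remains to bound the sum for $K^{\rm ord}$. If $r\le2$, then $\nu_I\le Ch^r$ by (11). If $r\ge3$, put $\kappa_j=|\phi''(x_j)|\le1$. Then (11) gives
$$(c_j)_-\le Ch^3+C_1h^2\kappa_j1\{\phi(x_j)<C_1h^2\kappa_j\}.$$
For dyadic $\kappa\le1$, consider the $x_j$ with $\kappa/2<\kappa_j\le\kappa$ for which the indicator equals 1. On an interval of length $\kappa/4$ containing one of them, $|\phi''|\ge\kappa/4$.

Three such points in this interval, mutually at least $\Lambda h$ apart, would have a second divided difference of modulus at least $\kappa/8$ and at most $3C_1\kappa/\Lambda^2$. This is impossible for a large constant $\Lambda$. As the $x_j$ are at least $h/m$ apart, the interval contains at most $C$ such points, and $[0,1]$ contains at most $C/\kappa$. Summing over $\kappa$ gives $\sum_j(c_j)_-^2\le Ch^4$.

Thus (15) is at most $Ch^{a+\alpha}$ for $K^{\rm mon}$, and at most $Ch^{a+\min(\alpha,7/2)}$ for $K^{\rm ord}$.

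*Step 2: the low blocks.* Let $\mathcal W=\{w\in H^3:w(0)=w(1)=0\}$. We claim that

$$w\in\mathcal W\ \text{ and }\ \int wB_j\ge0\text{ for all }j\quad\Longrightarrow\quad\int w_-\le Ch^3\|w\|_{H^3}. \tag{16}$$

A component of $\{w<0\}$ cannot contain the support of a $B_j$, so its length is at most $(m+1)h$. Also $w$ vanishes at its ends. Take finitely many components $(y_i,y_i')$ in increasing order, and let $\omega_i=\max_{[y_i,y_i']}w''$. On the $i$th one, $-w(t)\le\omega_i(t-y_i)(y_i'-t)/2$, so it contributes at most $Ch^3\omega_i$.

Since $w'(y_i')\ge0\ge w'(y_{i+1})$, there is a point $z_i\in[y_i',y_{i+1}]$ with $w''(z_i)\le0$. (If the two endpoints coincide, $w$ has a local maximum there.) Hence $\omega_{i+1}\le\int_{z_i}^{y_{i+1}'}|w'''|$. These ranges of integration do not overlap, so $\sum\omega_i\le\|w''\|_\infty+\int|w'''|$. This proves (16).

By duality for closed convex cones, the distance in $\mathcal W^*$ from $\phi1_{\Omega^c}$ to the cone generated by the $B_j$ equals
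$$\sup\Big\{-\int_{\Omega^c}w\phi:\ w\in\mathcal W,\ \|w\|_{H^3}\le1,\ \int wB_j\ge0\text{ for all }j\Big\}.$$
Since $0\le\phi\le\Delta^r$ on $\Omega^c$, (16) bounds this by $Ch^{r+3}=Ch^{\alpha+2}$. Let $\psi_2$ be the nearest element of that cone.

*Step 3: conclusion.* Define $u$ by $u'=\psi_1+\psi_2$ and $\int u=\int f$. It belongs to the relevant cone. Suppose $a\ge2$. For $\|v\|_{H^a}\le1$, the function $w(t)=\int_0^t(v-\int v)$ lies in $\mathcal W$ and has $\|w\|_{H^{a+1}}\le C$. Moreover,
$$\langle f-u,v\rangle=-\int e_1w-\int(\phi1_{\Omega^c}-\psi_2)w .$$
Steps 1 and 2 now give (ii) for $a\ge2$.

For $a<2$ we use the inverse inequality

$$\|u-f\|\le Ch^{-s}\|u-f\|_{-s}+Ch^\alpha\|f\|_{C^\alpha},\qquad u\in S^{\rm spl},\ s\in\{2,a\}. \tag{17}$$

To prove it, let $p$ be the cellwise Taylor polynomial of $f$ of degree $\alpha-1$, and put $v(t)=\{u(t)-p(t)\}\sum_i\varphi(t/h-i+1/2)$. By scaling and (8),
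$$\langle u-p,v\rangle\ge c\|u-p\|^2,\qquad \|v\|+h^s\|v\|_{H^s}\le C\|u-p\|.$$
Writing $u-p=(u-f)+(f-p)$ gives (17). Now take the approximant constructed for $a=2$, bound its $L_2$ error by (17), and interpolate by (8). This completes (ii).

For (iii), apply the construction for $K^{\rm mon}$ to $\{f(t)+2t\}/3$. For large $J$ all blocks are high, so $\psi_2=0$ and (15) gives the error $Ch^{a+\alpha}$ for every $a$. Finally multiply by 3 and subtract $2t$. □

We turn to the estimators. Let $\Pi$ be the $\Gamma$-orthogonal projection onto $\mathbb V=\{0\}\times S$, and put $\theta=\Pi\beta$. When $\theta\ne0$, let $V$ be its $\Gamma$-orthogonal complement in $\mathbb V$, and write

$$\Pi\widehat\beta=\widehat z\,\theta+\widehat v,\qquad \widehat z\in\mathbb R,\quad\widehat v\in V. \tag{18}$$

**Lemma 2** *Assume (C1), let the link and the error law be arbitrary, and let $\widehat\beta\in\mathcal E(K,S)$. Let $A$ be a $\Gamma$-orthogonal map of $\mathbb V$, extended by the identity on its $\Gamma$-orthogonal complement. Then the law of $\widehat b$ under the slope $A\beta$ equals the law of $A\widehat b$ under $\beta$. In particular, given $\widehat v\neq0$, the direction of $\widehat v$ is uniform on the $\Gamma$-unit sphere of $V$.*

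*Proof* We have $Ab-b\in\mathbb V$ for all $b$, so $A$ maps $K\times S$ onto itself. Let $A^*$ be the adjoint in $\mathbb H$. Since $A$ is a $\Gamma$-isometry, $A^*\mathbf X$ has the law of $\mathbf X$.

If $(Y_i,\mathbf X_i)$ is a sample with slope $A\beta$, then $(Y_i,A^*\mathbf X_i)$ is a sample with slope $\beta$. The two samples have the same $\mathbf Y$ and the same $\mathcal U$, and hence the same selected index vector. So $\widehat b$ for the first sample is $A$ applied to $\widehat b$ for the second.

If $A$ fixes $\theta$, then $A\beta=\beta$. The $V$-component of $\widehat b$ therefore has a rotation-invariant law, and $\widehat v$ is a positive multiple of it. □

In the next lemma and in its applications, orthogonality refers to $[\cdot,\cdot]$. Let $F_k$ be the span of the constants and the first $k$ eigenfunctions of $\Gamma_0$.

**Lemma 3** *Let the predictors be (4), with arbitrary link and error law. Let $\|\beta\|=1$, and let $\beta_2\ge3/4$ be constant. Suppose that, for some $j$, $k$ and $\epsilon>0$,*
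$$v_j\in S,\qquad v_j\perp F_k,\qquad \langle l_j,u\rangle\ge0\ \text{ for all }u\in K,\qquad \langle l_j,\beta_1\rangle\le-\epsilon .$$
*Let $G\subset S$ be a subspace orthogonal to $F_k$ and to all the $v_i$. Then every $\widehat\beta\in\mathcal E(K,S)$ satisfies*
$$\Pr\{\|\widehat\beta_2-\beta_2\|\le c\min(1,k^a\epsilon)\}\le2^{-(\dim G)/2}.$$

*Proof* Identify $\mathbb V$ with $S$. By (5), $\Pi b$ is the orthogonal projection of $b_2+Rb_1$ onto $S$. In particular $\|\theta\|_{-a}\ge[\theta,1]=\beta_2\ge3/4$, and $G\subset V$.

Suppose that $\|\widehat\beta_2-\beta_2\|\le\eta\le1/8$. Then $\|\Pi\widehat\beta-\theta\|_{-a}\le\eta+2/8\le3/8$, so $\widehat z\ge1/2$. Pairing (18) with $v_j$ and using (9), we get
$$[\widehat v,v_j]=[\widehat\beta_2-\beta_2,v_j]+\langle l_j,\widehat\beta_1\rangle-\widehat z\langle l_j,\beta_1\rangle\ge\epsilon/2-Ck^{-a}\eta .$$
Pairing (18) with a unit vector $w\in G$, we get
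$$|[\widehat v,w]|=|[\widehat\beta_2-\beta_2,w]|\le Ck^{-a}\eta .$$
If $\eta\le ck^a\epsilon$ with $c$ small, it follows that $[\widehat v,v_j]>\|\Pi_G\widehat v\|_{-a}$, where $\Pi_G$ projects onto $G$.

The projection of $v_j$ onto $V$ has norm at most 1 and is orthogonal to $G$. By Lemma 2, the last event therefore has probability at most
$$\Pr(\chi_1^2>\chi^2_{\dim G})\le E\exp(-\chi^2_{\dim G}/2)=2^{-(\dim G)/2},$$
where the two chi-squared variables are independent. □

**Proof of Theorem 1** Take $g(x)=x$. We bound the risk by each term separately. Below, "const" is the positive constant that makes $\|\beta\|=1$.

Suppose that $l\in\mathbb H$ is smooth, that $\langle l,b\rangle\ge0$ on $K\times S$, and that $\langle l,\beta\rangle\le-\epsilon$. Then, for every sample,

$$\|\widehat\beta-\beta\|\ge\epsilon/\|l\|,\qquad D(\widehat\beta,\beta)\ge\epsilon/(L^2\|l\|_{H^a}). \tag{19}$$

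*The ordinary bias.* For $z\in[-1,1]^{2d}$ let $u_z(t)=\sum_iz_i\varphi(2dt-i+1/2)$. Choose an extreme point of the polytope of those $z$ for which $u_z$ is $L_2$-orthogonal to $S$. At least $d$ of its coordinates equal $\pm1$. Hence
$$c\le\|u_z\|\le C,\qquad \|u_z\|_{H^a}\le Cd^a,\qquad \|u_z\|_{C^\alpha}\le Cd^\alpha .$$
Apply (19) with $l=(0,u_z)$ and $\beta=(f_0,\text{const}-cd^{-\alpha}u_z)$. This gives the terms $d^{-\alpha}$ in (ii) and $d^{-a-\alpha}$ in (i). It proves the theorem for bounded $d$, so we now take $d$ large.

*The bias due to the constraint.* Take $l$ and $f$ from Lemma 1 with $I=(1/4,3/4)$ and $N=d+1$. Let $\beta=(f_0+f/4,\text{const})$. Then $\beta_2\ge3/4$ and $\langle l,\beta_1\rangle\le-cd^{-\alpha-2}$. Applied to $(l,0)$, (19) gives the term $d^{-\alpha-2}$ in (i).

For (ii), let $k=\lfloor d/2\rfloor$ and choose a unit vector $v_1\in S\cap F_k^\perp$. Use (4) with the single term $l_1=l/8$. Let $G$ be the orthogonal complement of $v_1$ in $S\cap F_k^\perp$, so that $\dim G\ge2$. Lemma 3 gives $E\|\widehat\beta-\beta\|\ge c\min(1,d^{a-\alpha-2})$.

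*The stochastic term.* Fix any law satisfying (C1), and let $\beta=(f_0,\pm\text{const})$. By the parallelogram law, one of the signs gives $\|\theta\|_\Gamma\ge3/(4L)$. For $\theta'\in\mathbb V$ with $\|\theta'\|_\Gamma=\|\theta\|_\Gamma$, put $\varrho(\theta')=D(\Pi\widehat\beta,\theta')$, with the value 2 if $\Pi\widehat\beta=0$. By Lemma 2, the law of $\varrho(\theta')$ under the slope $\beta-\theta+\theta'$ does not depend on $\theta'$. These auxiliary slopes need not satisfy (C2) or (C3).

The Varshamov–Gilbert bound gives at least $2^{(d-1)/8}$ unit vectors $\omega\in V$ with mutual $\Gamma$-distances at least $2^{-1/2}$. Put
$$\theta_\omega=(1-\delta^2)^{1/2}\theta+\delta\|\theta\|_\Gamma\,\omega,\qquad \delta^2=cd/n .$$
The Kullback–Leibler divergences between the corresponding samples are at most $2nL^2\delta^2$. The events $\{\varrho(\theta_\omega)<\delta/3\}$ are disjoint. For small $c$ and large $d$, Fano's inequality (Tsybakov 2009, Chap. 2) shows that one of them has probability at most $1/4$ under its own slope. By the invariance just noted, under $\beta$,

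$$\Pr\{\varrho(\theta)\ge\delta/3\}\ge3/4. \tag{20}$$

By (10), $\varrho(\theta)\le CD(\widehat\beta,\beta)$. This completes (i).

For (ii), let $G$ consist of the elements of $V$ that are $\Gamma$-orthogonal to the first $\lfloor d/2\rfloor$ eigenvectors of $\Gamma$. Then $\dim G\ge(\dim V)/3$. For $w\in G$ we have $\langle\widehat v,w\rangle_\Gamma=\langle\widehat\beta-\beta,w\rangle_\Gamma$, so (9) gives
$$\|\Pi_G\widehat v\|_\Gamma\le Cd^{-a}\|\widehat\beta-\beta\| .$$
By Lemma 2, given $\widehat v\ne0$, the ratio $\|\Pi_G\widehat v\|_\Gamma^2/\|\widehat v\|_\Gamma^2$ has mean at least $1/3$ and variance $O(1/d)$. Hence $\|\Pi_G\widehat v\|_\Gamma\ge\|\widehat v\|_\Gamma/2$ with probability at least $3/4$.

If $\|\widehat\beta-\beta\|\le3/(8L^2)$, then $\widehat z\ge1/2$, and (10) gives $\varrho(\theta)\le C\|\widehat v\|_\Gamma$. Together with (20), this shows that $\|\widehat\beta-\beta\|\ge c\min(1,d^a\delta)$ with probability at least $1/2$. □

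**Proof of Theorem 2** We first prove the additional lower bound in (ii). It is needed only when $\alpha\ge4$, so that $m=q-1\ge3$, and only for large $J$.

Let $s$ be the center of an interior B-spline $B_j$ of order $m$, and take $\beta=((t-s)^3,\text{const})$. By Marsden's identity, the coefficient of $B_j$ in $\beta_1'$ is $-mh^2/4$.

For $u\in S^{\rm spl}$, the coefficient of $B_j$ in $u'$ is a linear functional of the polynomial piece of $u$ on one cell. By scaling it equals $\langle l,u\rangle$, where $l(t)=h^{-2}\lambda\{(t-s)/h\}$ for a fixed smooth compactly supported $\lambda$. This functional is nonnegative on $K^{\rm ord}$. Since $\|l\|\le Ch^{-3/2}$ and $\|l\|_{H^a}\le Ch^{-a-3/2}$, (19) gives the terms $d^{-7/2}$ and $d^{-a-7/2}$.

For the upper bounds, let $\bar\alpha$ be $\alpha_*$, $\min(\alpha_*,7/2)$ or $\alpha$ in the three cases, and let $\vartheta=E\dot g(U)$. By Proposition 1, the set over which (3) is minimized contains a $b^*$ with $\|b^*-\vartheta\beta\|_\Gamma\le Cd^{-a-\bar\alpha}$.

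Let $\mathbf Z_i\sim N(0,I_{2d})$ be the scores of $\mathbf X_i$ on a $\Gamma$-orthonormal basis of $S\times S$. Put $\xi_i=Y_i-EY-\langle b^*,\mathbf X_i\rangle$. Let $\widehat\Sigma$ be the sample covariance matrix of the $\mathbf Z_i$, and let $\widehat{\mathbf m}$ be their sample covariance with the $\xi_i$. If $\mathbf x$ is the coordinate vector of $\widetilde b-b^*$, comparison of (3) at $\widetilde b$ and $b^*$ gives
$$\mathbf x^{\rm T}\widehat\Sigma\mathbf x\le2\mathbf x^{\rm T}\widehat{\mathbf m}.$$

Stein's identity gives $\operatorname{Cov}(Y,\langle b,\mathbf X\rangle)=\vartheta\langle\beta,b\rangle_\Gamma$, so $|E\xi_i\mathbf Z_i|\le\|b^*-\vartheta\beta\|_\Gamma$. Also $E\xi_i^4\le C$ by (C4). Hence
$$E|\widehat{\mathbf m}|\le C\{d^{-a-\bar\alpha}+(d/n)^{1/2}\}.$$
The smallest singular value of an $(n-1)\times2d$ standard normal matrix is at least $\sqrt{n-1}-\sqrt{2d}-y$ with probability at least $1-e^{-y^2/2}$ (Davidson and Szarek 2001). Since $d\le n/3$, it follows that $\widehat\Sigma\ge cI$ outside an event of probability $e^{-cn}$. When this holds, the preceding bounds and (17) give

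$$\|\widetilde b/\vartheta-\beta\|_\Gamma\le C(|\widehat{\mathbf m}|+d^{-a-\bar\alpha}),\qquad \|\widetilde b/\vartheta-\beta\|\le Cd^a(|\widehat{\mathbf m}|+d^{-a-\bar\alpha}). \tag{21}$$

It remains to normalize. By (C2) and (C3),
$$\int(t-1/2)\beta_1(t)\,dt=\tfrac12\int t(1-t)\beta_1'(t)\,dt\ge c,$$
and so $\|\beta\|_\Gamma\ge c$. If $\widehat\beta$ is a positive multiple of $\widetilde b/\vartheta$, then (10) bounds the two losses by constant multiples of the left sides of (21).

Otherwise $\int(t-1/2)\widetilde b_1(t)\,dt/\vartheta\le0$. Both left sides of (21) are then at least $c$, and the same conclusion holds because the losses are at most 2. Taking expectations completes the proof. □

**Proof of Theorem 3** For $j\ge4$, apply Lemma 1 to $S_{2^{j+1}}$ and $I_j=(1/(j+1),1/j)$, with $N=2^{j+1}+1$. Call the resulting functions $l^{(j)}$ and $f_j$. Put
$$l_j=\frac{l^{(j)}}{8j},\qquad \beta_1=f_0+\sum_{j\ge4}\frac{f_j}{4j^2},\qquad \beta_2=(1-\|\beta_1\|^2)^{1/2}.$$
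The series converges in $C^\alpha$, Conditions (C2) and (C3) hold, and $\beta_2\ge3/4$. All terms of $\beta_1$ other than the $j$th are constant on $I_j$, and $\int l_j=0$. Therefore
$$\langle l_j,\beta_1\rangle\le-\epsilon_j,\qquad \epsilon_j=cj^{-C}2^{-j(\alpha+2)}.$$

Choose a unit vector $v_j\in S_{2^j}$ orthogonal to $S_{2^{j-1}}$ and to the first $2^{j-2}$ eigenfunctions of $\Gamma_0$. This is possible by a count of dimensions. By nesting, $1,v_4,v_5,\dots$ are orthonormal. These choices define (4).

Let $2^j\le d<2^{j+1}$ and $k=2^{j-2}$. Then $v_j\in S_d$, and $\langle l_j,\cdot\rangle\ge0$ on $K_d$. Also $v_i\perp S_d$ for $i\ge j+2$. The subspace $G$ of $S_d$ orthogonal to $F_k$ and to all the $v_i$ thus has dimension at least
$$d-(k+1)-(j-2)\ge d/2 .$$
Lemma 3 now gives (6).

If $a>\alpha+2$, the threshold in (6) is at least some $\eta_0>0$ for all $d\ge16$. Fix $j\ge4$. For $d<2^j$, (19) gives $\|\widehat\beta^{(d)}-\beta\|\ge\epsilon_j/\|l_j\|$. For $\eta<\min(\eta_0,\epsilon_j/\|l_j\|)$, the probability in (7) is therefore at most $\sum_{d\ge2^j}2^{-d/4}$, whatever $n$ is. Letting $j\to\infty$ proves (7). □
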